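# The Limits of Sparse Mappings for Matching Queries and Documents

Claude

*Autonomous unpublished manuscript*

## Abstract

A matching model maps queries and documents into a latent space and scores each pair by a dot product. Dense images of dimension $O(\varepsilon^{-2}\log n)$ reproduce, up to error $\varepsilon$, the dot products between any $n$ queries and $n$ documents of unit length. Regularized Mapping to Latent Structures (RMLS) and later sparse retrieval models use a large latent space instead, and store only a few nonzeros per image. In this paper, we determine how much this can save in the worst case. For $n^{-c}\le\varepsilon\le c$, where $c$ is an absolute constant, and $2\le s_x\le s_y\le n^{0.99}$, we show that $s_x$ nonzeros per query and $s_y$ nonzeros per document suffice if and only if, up to constant factors,

$$s_x\log(e s_y/s_x)\ \ge\ \varepsilon^{-2}\log n .$$

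The lower bound allows any latent dimension, nonlinear mappings and arbitrary real weights. It holds even if the model only has to recover the signs of scores larger than $\varepsilon$ in absolute value. In particular, the Johnson–Lindenstrauss bound remains optimal when dimension is replaced by the average number of nonzeros. For $\varepsilon$-accurate models with bounded $\ell_2$ norms, we further show that $\Omega(\varepsilon^{-2}\log n)$ coordinates must each be active on a constant fraction of all pairs, so sparsity cannot reduce the order of the number of multiplications either.

**Keywords:** web search, sparse retrieval, regularized mapping to latent structures, Johnson–Lindenstrauss lemma, lower bounds

## 1. Introduction

Search engines and recommender systems commonly compare two objects through the dot product of their images in a latent space. At web scale, the cost of such a model is governed by how many numbers are stored per object and how many multiplications are spent per pair.

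There are two ways to keep these costs low. One is to make the latent space small, as in Partial Least Squares (PLS). The other is to make the images sparse. Wu et al. (2013) took the second route with RMLS, which constrains the $\ell_1$ and $\ell_2$ norms of the rows of the mapping matrices in order to save memory and time. Learned sparse retrieval rests on the same expectation (Zamani et al., 2018; Paria et al., 2020; Formal et al., 2021).

The first route is well understood. Dimension $O(\varepsilon^{-2}\log n)$ preserves the geometry of $n$ points (Johnson and Lindenstrauss, 1984), and this is optimal (Larsen and Nelson, 2017). That lower bound leaves the second route open, because its hard vectors already have only $O(\varepsilon^{-2})$ nonzeros. Counting bits does not close the gap, since the position of a single nonzero can carry $\log n$ bits. These arguments therefore allow sparse models whose number of nonzeros per object does not grow with the collection at all.

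This paper rules that out and finds the trade-off between the two sides. The quantity that plays the role of dimension for a sparse model is

$$\Psi(s_x,s_y)=\min(s_x,s_y)\,\log\frac{e\max(s_x,s_y)}{\min(s_x,s_y)} .$$

Since $\Psi(s,s)=s$, a model that is equally sparse on both sides gains at most a constant factor over a dense one in the worst case. Queries can be made $K$ times sparser than the dense bound, but for large $K$ the documents must then grow by a factor exponential in $K$.

We make three contributions: 1) a construction that works whenever $\Psi$ is at least of order $\varepsilon^{-2}\log n$ (Theorem 1); 2) a matching lower bound, which is our main result (Theorem 4); 3) lower bounds on multiplications and on the $\ell_1$ radius for models with the constraints of RMLS (Theorem 5).

## 2. Related Work

In dimension reduction, Alon (2003) and Larsen and Nelson (2017) prove lower bounds on the target dimension, and Alon and Klartag (2017) determine the number of bits needed to store approximate dot products. See also Jain (2026). Work on sparse Johnson–Lindenstrauss transforms (Nelson and Nguyen, 2013; Kane and Nelson, 2014) concerns the columns of a linear map into a space of small dimension. We place no restriction on the map or the dimension, and count the nonzeros of the images.

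In retrieval and learning theory, Bangachev et al. (2026) study the dimension needed to retain a large margin. Hatami et al. (2023) and Frick et al. (2026) use the Borsuk–Ulam theorem and its relatives to bound the dimension needed to retain signs. Chornomaz et al. (2025) use a Helly-type argument to tolerate a few mistakes; see also Bindua et al. (2026). These results concern dense images. The last step in our proof of Theorem 2 adapts their combination of topology and convexity to exponentially small subsets of the data.

The closest work on sparse images is that of Hambardzumyan et al. (2026). A matrix of spiky rank $s$ in their sense is the score matrix of a model with $s$ nonzeros per image. Their counting argument for sparse random matrices corresponds to a lower bound of order $\varepsilon^{-2}$ in our setting, with no growth in $n$. Our Lemma 5 is an argument of this kind.

We also borrow three techniques. The random set in Lemma 1 comes from the disjointness protocol of Håstad and Wigderson (2007). Lemma 2 is in the spirit of the density-restoring partitions of Göös et al. (2017). The lookup tables in Theorem 1 go back to Lupanov (1956) and are familiar from product quantization (Jégou et al., 2011).

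## 3. A Framework for Sparse Matching

We write $\|\cdot\|$ for the Euclidean norm or the operator norm. Logarithms are natural, and $c,C$ denote positive absolute constants that may change from place to place.

### 3.1 Model

An *instance* of size $n$ is a list of queries $x_1,\dots,x_n$ and documents $y_1,\dots,y_n$ in the unit ball of a Euclidean space. A *model* is a list of images $f_1,\dots,f_n,g_1,\dots,g_n\in\mathbb R^d$, where $d$ is arbitrary. The model is

- *$\varepsilon$-accurate* if $|\langle f_i,g_j\rangle-\langle x_i,y_j\rangle|\le\varepsilon$ for all $i,j$;
- *$\varepsilon$-consistent* if $\langle f_i,g_j\rangle\langle x_i,y_j\rangle>0$ whenever $|\langle x_i,y_j\rangle|>\varepsilon$.

Accuracy implies consistency. For positive integers $s_x,s_y$, the model has *sparsity* $(s_x,s_y)$ if the $f_i$ have at most $s_x$ nonzeros on average and the $g_j$ have at most $s_y$ on average. Thus an inverted index of the documents has at most $ns_y$ entries.

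The function $\Psi$ is nondecreasing in each argument and homogeneous of degree one. It lies between the minimum and the maximum of its arguments.

### 3.2 Special Cases

The bilinear model of Wu et al. (2013) scores a pair of feature vectors by $x^\top L_xL_y^\top y$. With indicator features, $f_i$ and $g_j$ are the rows of $L_x$ and $L_y$, and the constraints of RMLS read

$$\|f_i\|_1\le\lambda_x,\qquad \|f_i\|\le\theta_x,\qquad \|g_j\|_1\le\lambda_y,\qquad \|g_j\|\le\theta_y. \tag{1}$$

Any other features, and any nonlinear encoder, also produce a model in our sense. Our lower bounds therefore apply to the images however they are computed or learned.

## 4. The Trade-off Between Query and Document Sparsity

We first give a construction and then show that it is optimal. All theorems are proved in Appendix A.

### 4.1 Construction

**Theorem 1** *Let $0<\varepsilon<1$ and $2\le s_x,s_y\le n$. If*

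$$\Psi(s_x,s_y)\ge C\varepsilon^{-2}\log\frac{en}{\max(s_x,s_y)},$$

*then every instance of size $n$ has an $\varepsilon$-accurate model in which each $f_i$ has at most $s_x$ nonzeros and each $g_j$ has at most $s_y$.*

### 4.2 Lower Bound

The lower bound has two parts: a bound for models defined on a whole population, and a passage from a small sample to the population.

Let $\mu$ and $\nu$ be the uniform probability measures on $\{\pm1\}^D$ and on the unit sphere $S^{D-1}$. Fix $t>0$. A pair $x\in\{\pm1\}^D$, $y\in S^{D-1}$ with images $f,g$ is a *mistake* if $|\langle x,y\rangle|>t$ and $\langle f,g\rangle\langle x,y\rangle\le0$.

For positive integers $a,b$, an *$(a,b,\delta)$ population model* consists of:

1. sets $U\subseteq\{\pm1\}^D$ and $V\subseteq S^{D-1}$, each of measure at least $1/4$;
2. a map $f:U\to\mathbb R^d$ whose values have at most $a$ nonzeros;
3. a measurable map $g:V\to\mathbb R^d$ with finitely many values, each having at most $b$ nonzeros.

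We require that a uniform pair from $U\times V$ be a mistake with probability at most $\delta$.

**Theorem 2** *There are absolute constants $c_1>0$ and $C_1\ge1$ such that, if $\log D\le t^2\le c_1D$, then every $(a,b,e^{-C_1t^2})$ population model satisfies $\Psi(a,b)\ge c_1D$.*

The proof finds a product set of measure $e^{-O(\Psi)}$ on which only $\min(a,b)$ fixed coordinates contribute to the scores. A sample of size $n$ may miss such a set entirely. We therefore need the following generalization statement, which assumes no bound on the weights.

**Theorem 3** *Let $N$ be a sufficiently large integer, $D\le N$ and $t>0$. There are $N^9$ queries in $\{\pm1\}^D$ and $N^6$ documents in $S^{D-1}$ with the following property for all $a,b\le N$. Suppose that some model makes no mistake on them, that at least half of its query images have at most $a$ nonzeros, and that at least half of its document images have at most $b$ nonzeros. Then an $(a,b,1/N)$ population model exists.*

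Together with a counting argument for very unbalanced models, these two theorems give our main result.

**Theorem 4** *There is an absolute constant $c>0$ with the following property. For every $\eta\in(0,1)$, $n\ge n_0(\eta)$ and $n^{-c}\le\varepsilon\le c$, there is an instance of size $n$ on which every $\varepsilon$-consistent model of sparsity $(s_x,s_y)$, with $s_x,s_y\le n^{1-\eta}$, satisfies*

$$\Psi(s_x,s_y)\ge c\,\eta\,\varepsilon^{-2}\log n .$$

When $\max(s_x,s_y)=n^{1-\eta}$, Theorem 1 matches this bound, including the factor $\eta$. Some upper limit on the sparsity is needed, because $(s_x,s_y)=(1,n)$ reproduces any score matrix.

**Corollary 1** *For large $n$ and $n^{-c}\le\varepsilon\le c$, each of the following tasks requires $\Omega(\varepsilon^{-2}\log n)$ nonzeros per image on average in the worst case, whatever the latent dimension.*

*(a) Ranking $y_j$ strictly above $y_{j'}$ for query $x_i$ whenever $\langle x_i,y_j\rangle>\langle x_i,y_{j'}\rangle+2\varepsilon$.*

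*(b) Mapping a list of $2n$ Euclidean points to vectors so that all squared distances are preserved within a factor $1\pm\varepsilon/2$.*

**Proof** Take the instance of Theorem 4 with $\eta=1/2$. Every consistent model for it has $\max(s_x,s_y)=\Omega(\varepsilon^{-2}\log n)$.

In (a), each query has a threshold that strictly separates the model scores of documents with $\langle x_i,y_j\rangle>\varepsilon$ from those with $\langle x_i,y_j\rangle<-\varepsilon$. Subtracting it costs one coordinate and gives a consistent model.

In (b), first make all points unit vectors, using one new coordinate for queries and another for documents. If $F$ is the map, then $2-\|F(x_i)-F(y_j)\|^2$ has the sign of $\langle x_i,y_j\rangle$ whenever $|\langle x_i,y_j\rangle|>\varepsilon$. This quantity is the dot product of $(2F(x_i),\,2-\|F(x_i)\|^2,\,1)$ and $(F(y_j),\,1,\,-\|F(y_j)\|^2)$. ■

## 5. Analysis of $\ell_1+\ell_2$ Regularization

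Let $p_u$ and $q_u$ be the fractions of query and document images whose $u$-th coordinate is nonzero. Scoring a pair takes $\sum_up_uq_u$ multiplications on average. One may hope to make this sum small by spreading the nonzeros over many coordinates (Paria et al., 2020). Under the $\ell_2$ constraints of RMLS, this too fails in the worst case.

**Theorem 5** *There is an absolute constant $c>0$ such that, for large $n$ and $n^{-c}\le\varepsilon\le c$, some instance of size $n$ has the following property. For every $\varepsilon$-accurate model satisfying (1) with $\theta=\theta_x\theta_y\le c\varepsilon^{-2}$,*

*(a) at least $c\varepsilon^{-2}\log n$ coordinates $u$ have $p_uq_u\ge(10\theta)^{-4}$;*

*(b) $\lambda_x\lambda_y\theta_x\theta_y\ge c\varepsilon^{-2}\log n$.*

Part (a) assumes nothing about sparsity. For bounded $\theta$, it says that every accurate model has a dense core whose size is of the order of the Johnson–Lindenstrauss dimension.

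Both parts are tight for constant $\theta\ge2$. Indeed, by Hoeffding's inequality, averaging $D=O(\varepsilon^{-2}\log n)$ samples of representation (2) below gives an $\varepsilon$-accurate model of dimension $D$ with $\theta=2$ and $\lambda_x\lambda_y=2D$.

## 6. Conclusion

We have shown that $\Psi(s_x,s_y)$ acts as the dimension of a sparse matching model, and that in the worst case it must be of order $\varepsilon^{-2}\log n$. Savings beyond this trade-off must come from structure in the data.

Our hard instances are not explicit, and the constants are not optimized. Two questions remain open. One is to extend the range $\varepsilon\ge n^{-c}$ to $\varepsilon\ge n^{-0.4999}$, where Larsen and Nelson (2017) prove the bound on dimension. The other is to find the correct dependence on $\theta$ in Theorem 5.

## Appendix A. Proofs of Theorems

We use the following published results.

- **Sign patterns** (Warren, 1968; Matoušek, 2002, Section 6.2). A list of $L$ real polynomials of degree at most $k\ge1$ in $v$ variables takes at most $(50kL)^v$ sign patterns in $\{-,0,+\}^L$.
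- **Concentration** (Matoušek, 2002, Section 14.1). If $\nu(P)\ge1/2$, the points of $S^{D-1}$ at distance at least $u$ from $P$ have measure at most $2e^{-Du^2/2}$.
- **Grothendieck's inequality** (see Pisier, 2012). For every instance, there are random vectors $\sigma,\tau\in\{\pm1\}^n$ such that

$$\langle x_i,y_j\rangle=2\,\mathbb E[\sigma_i\tau_j]\quad\text{for all } i,j. \tag{2}$$

### A.1 Proof of Theorem 1

By symmetry, assume $s_x\le s_y$. Put $h=\lceil s_y/2\rceil$ and $D=\lceil32\varepsilon^{-2}\log(2n/h)\rceil$. By hypothesis, $\Psi/D$ exceeds a constant that we may take as large as we wish.

We first build a dense model with few large errors. Let

$$T=\{\alpha\in\mathbb R^n:\|\alpha\|_1\le1,\ \|\alpha\|_\infty\le1/h\}.$$

Then $M(w)=\max_{\alpha\in T}\langle\alpha,w\rangle$ is the mean of the $h$ largest values $|w_i|$. Draw independent copies $\sigma^1,\dots,\sigma^D$ of $\sigma$ and independent uniform signs $\xi_l$, and put $w=D^{-1}\sum_l\xi_l\sigma^l$. For $\lambda>0$, convexity gives

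$$e^{\lambda\mathbb EM(w)}\le\frac1h\sum_i\mathbb Ee^{\lambda|w_i|}\le\frac{2n}{h}e^{\lambda^2/(2D)}.$$

Optimizing $\lambda$ yields $\mathbb EM(w)\le\varepsilon/4$. By symmetrization and contraction (Ledoux and Talagrand, 1991),

$$\mathbb E\sup_{\alpha\in T}\Big(\mathbb E|\langle\alpha,\sigma\rangle|-\frac1D\sum_l|\langle\alpha,\sigma^l\rangle|\Big)\le2\,\mathbb EM(w)\le\frac\varepsilon2 .$$

Fix a draw for which the supremum is at most $\varepsilon/2$. Let $A_j=(\langle x_i,y_j\rangle)_{i\le n}$. By (2),

$$\langle\alpha,A_j\rangle\le\frac2D\sum_l|\langle\alpha,\sigma^l\rangle|+\varepsilon\qquad\text{for all }\alpha\in T.$$

The minimax theorem gives $b_j\in[-2/D,2/D]^D$ with $M(A_j-\sum_lb_{jl}\sigma^l)\le\varepsilon$. So for each document, the score $\sum_l\sigma_i^lb_{jl}$ has error above $\varepsilon$ for at most $h-1\le s_y/2$ queries. Give each query a private coordinate with value one, and let the documents store the corrections there.

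It remains to compute $\sum_l\sigma_i^lb_{jl}$ with at most $s_x-1$ and $s_y/2$ nonzeros. If $s_y<8s_x$, then $\Psi\le s_x\log(8e)$, so $D\le s_x/2$ and the dense vectors suffice.

Otherwise, put $\beta=\lfloor\log_2(s_y/(2s_x))\rfloor$, so that $(s_x-1)\beta\ge c\Psi\ge D$. Split $\{1,\dots,D\}$ into at most $s_x-1$ blocks of size at most $\beta$. Create one coordinate for each block and each sign pattern on it. A query puts a one at its own pattern in each block. A document stores the partial dot product for every pattern, which takes at most $(s_x-1)2^\beta\le s_y/2$ entries. ■

### A.2 Proof of Theorem 2

The proof uses three lemmas. Write $\Psi=\Psi(a,b)$, and let $\mu_U,\nu_V$ be the uniform probability measures on $U,V$.

**Lemma 1** *Given a population model and a uniform pair $(x,y)\in U\times V$, there is a jointly distributed random rectangle $A\times B\subseteq U\times V$, taking finitely many values, such that:*

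*(i) given the rectangle, $(x,y)$ is uniform on it;*

*(ii) some set $S$ of at most $\min(a,b)$ coordinates contains $\operatorname{supp}f(x')\cap\operatorname{supp}g(y')$ for all $(x',y')\in A\times B$;*

*(iii) $\mathbb E\log\dfrac1{\mu_U(A)\nu_V(B)}\le4\Psi$.*

**Proof** The argument is symmetric, so assume $a\le b$. Enlarge $d$ if necessary, and extend the supports of $f(x)$ and $g(y)$ to sets $I(x)$ and $J(y)$ of sizes exactly $a$ and $b$.

Put $S=I(x)\cap J(y)$ and $\pi=a/(a+b)$. Let $R$ consist of $I(x)\setminus S$ together with each coordinate outside $I(x)\cup J(y)$, taken independently with probability $\pi$. Define

$$A=\{x':S\subseteq I(x')\subseteq S\cup R\},\qquad B=\{y':S\subseteq J(y'),\ J(y')\cap R=\emptyset\}.$$

Every pair in $A\times B$ has $I(x')\cap J(y')=S$, which gives (ii).

Let $Q_S(R)=\pi^{|R|}(1-\pi)^{d-|S|-|R|}$, a probability distribution on the sets $R$ disjoint from $S$. Then

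$$P(S,R\mid x,y)=\mathbf 1_{A\times B}(x,y)\,Q_S(R)\,\pi^{-(a-|S|)}(1-\pi)^{-(b-|S|)}.$$

This is constant on $A\times B$, which gives (i). It also gives

$$P(S,R)\le\mu_U(A)\nu_V(B)\,Q_S(R)\,\pi^{-a}(1-\pi)^{-b}.$$

Since $\mathbb E\log\big(Q_S(R)/P(R\mid S)\big)\le0$, the expectation in (iii) is at most

$$\operatorname{Ent}(S)+a\log\frac{a+b}a+b\log\frac{a+b}b\le\operatorname{Ent}(S)+2\Psi,$$

where $\operatorname{Ent}$ is Shannon entropy.

Within this proof, let $p_u=P(u\in I(x))$, $q_u=P(u\in J(y))$ and $k=\sum_up_uq_u\le a$. By independence, $P(u\in S)=p_uq_u$. If $k=0$, the entropy is zero. Otherwise, Jensen's inequality gives $\sum_up_uq_u\log(1/p_u)\le k\log(b/k)$ and $\sum_up_uq_u\log(1/q_u)\le k\log(a/k)$. By subadditivity of entropy,

$$\operatorname{Ent}(S)\le\sum_up_uq_u\log\frac e{p_uq_u}\le k\log\frac{eb}k+k\log\frac ak\le\Psi+\frac ae\le2\Psi.$$

This proves (iii). ■

For a nonempty $A\subseteq\{\pm1\}^D$, let $m(A)$ be its mean. With $m=m(A)$, Jensen's inequality gives $e^{\|m\|^2}\le\mathbb E_{x\in A}e^{\langle m,x\rangle}\le e^{\|m\|^2/2}/\mu(A)$. Hence

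$$\|m(A)\|^2\le2\log(1/\mu(A)). \tag{3}$$

**Lemma 2** *Every nonempty $A\subseteq\{\pm1\}^D$ has a partition in which each piece $A'$ satisfies*

$$P_{x\in A'}\big(|\langle x-m(A'),w\rangle|\ge t\big)\le2e\cdot\exp\Big(-\frac{t^2}{4\|w\|^2}\Big)\qquad\text{for all }w\ne0, \tag{4}$$

*and in which the pieces with $\mu(A')\ge(\mu(A)/10)^2$ cover at least $9/10$ of $A$.*

**Proof** Let $\Phi(A')=\log\mu(A')+\|m(A')\|^2/4$. By (3), $\log\mu(A')\le\Phi(A')\le\frac12\log\mu(A')$.

Starting with $W=A$, repeatedly remove from $W$ a nonempty subset $A'$ that maximizes $\Phi$. Since $\Phi(A')\ge\Phi(W)$, we have $\mu(A')\ge\mu(W)^2$. The pieces removed while $\mu(W)\ge\mu(A)/10$ therefore give the second claim.

Fix a piece $A'$ with mean $m$. Consider a subset of relative measure $\alpha\in(0,1)$ and mean $m+v$. Its complement in $A'$ has mean $m-\alpha v/(1-\alpha)$. Neither set has larger $\Phi$ than $A'$, so

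$$2\langle m,v\rangle+\|v\|^2\le4\log\frac1\alpha,\qquad-\frac{2\alpha}{1-\alpha}\langle m,v\rangle\le4\log\frac1{1-\alpha}\le\frac{4\alpha}{1-\alpha}.$$

Together these give $\|v\|^2\le4\log(e/\alpha)$.

The set $\{x\in A':\langle x-m,w\rangle\ge t\}$ is a proper subset of $A'$. If it is nonempty, it has $\|v\|\ge t/\|w\|$, and hence $\alpha\le e\cdot\exp(-t^2/(4\|w\|^2))$. Applying this to $w$ and $-w$ proves (4). ■

**Lemma 3** *For every $r\in(0,1)$ there is $c_r>0$ with the following property. If $B_1,B_2\subseteq S^{D-1}$ have measure at least $e^{-c_rD}$ and $1\le k\le c_rD$, then some $(k+1)$-dimensional subspace has all its unit vectors at distance less than $r$ from both $B_1$ and $B_2$.*

**Proof** If two sets are at distance at least $r/2$, one of them has measure at most $2e^{-Dr^2/32}$. To see this, split the sphere according to which set is closer. One part has measure at least $1/2$ and is at distance at least $r/4$ from the other set, so concentration applies.

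The hypotheses force $D\ge1/c_r$. For small $c_r$ we thus have $\nu(B_i)>2e^{-Dr^2/32}$. So the points at distance at least $r/2$ from $B_i$ have measure at most $2e^{-Dr^2/32}$.

The unit sphere of a fixed $(k+1)$-dimensional subspace has an $r/2$-net of size at most $(5/r)^{k+1}$. Rotate the subspace uniformly at random. The probability that some net point is at distance at least $r/2$ from $B_1$ or from $B_2$ is at most $4(5/r)^{k+1}e^{-Dr^2/32}$, which is less than one for small $c_r$. ■

We can now prove Theorem 2.

**Proof** The first coordinate $y^{(1)}$ of $y\sim\nu$ has density at least $c\sqrt D\,e^{-Du^2}$ at $u\in[0,1/2]$. Hence there is an absolute constant $K\ge1$ such that

$$\nu\big(|y^{(1)}|\ge6t/\sqrt D\big)\ge2e^{-Kt^2}\qquad\text{for }1\le t\le\sqrt D/24. \tag{5}$$

Set $C_1=K+3$, $r=1/(4\sqrt{C_1})$ and $\delta=e^{-C_1t^2}$. We take $c_1$ sufficiently small in terms of $K$ and $c_r$.

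Suppose that $\Psi<c_1D$, and put $k=\min(a,b)\le\Psi$. Since $\Psi\ge1$, we have $D>1/c_1$. We may therefore assume $t^2\ge\log D\ge640$.

*Step 1: choosing a rectangle.* Draw $(x,y)$ and $A\times B$ as in Lemma 1. Let $A'$ be the piece containing $x$ in a fixed partition of $A$ from Lemma 2. Given $A,B,A'$, the pair $(x,y)$ is uniform on $A'\times B$.

The mean of $\langle x,y\rangle^2$ is $1$ under $\mu\times\nu$, and so is at most $16$ on $U\times V$. By Markov's inequality and Lemma 2, each of the following fails with probability at most $1/10$:

- $\mu_U(A)\nu_V(B)\ge e^{-40\Psi}$;
- $\mu(A')\ge(\mu(A)/10)^2$;
- the fraction of mistakes on $A'\times B$ is at most $10\delta$;
- the mean of $\langle x,y\rangle^2$ on $A'\times B$ is at most $160$.

Fix an outcome in which all four hold. From now on $x$ is uniform on $A'$, $m=m(A')$ and $z=x-m$. We have $\mu(A')\ge e^{-80\Psi}/1600$, so (3) gives $\|m\|^2\le175\Psi\le D/4$. Thus $\|z\|\ge\sqrt D/2$ for every $x\in A'$.

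*Step 2: two large sets of documents.* Let $B_1$ consist of the $y\in B$ for which $(x,y)$ is a mistake with probability at most $40\delta$ and $\mathbb E_x\langle x,y\rangle^2\le640$. By Markov's inequality, $\nu(B_1)\ge\nu(B)/2\ge e^{-43\Psi}$. Every $y\in B_1$ satisfies $|\langle m,y\rangle|\le\sqrt{640}\le t$.

Let $B_2$ consist of the $y\in S^{D-1}$ with $P_x(|\langle z,y\rangle|\ge3t)\ge e^{-Kt^2}$. By (5) and $\|z\|\ge\sqrt D/2$, the $\nu$-average of this probability is at least $2e^{-Kt^2}$. Hence $\nu(B_2)\ge e^{-Kt^2}\ge e^{-Kc_1D}$.

For small $c_1$, Lemma 3 gives a $(k+1)$-dimensional subspace whose unit sphere $\Sigma$ has every point at distance less than $r$ from both sets.

*Step 3: a convex dependence.* By compactness, finitely many open balls of radius $r$ with centers $y_l\in B_1$ cover $\Sigma$. Let $\bar g_l\in\mathbb R^k$ be the restriction of $g(y_l)$ to the set $S$ of Lemma 1, padded with zeros. Put $\phi_l(v)=\max(0,r-\|v-y_l\|)$. The map

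$$v\longmapsto\sum_l\big(\phi_l(v)-\phi_l(-v)\big)\bar g_l$$

from the $k$-dimensional sphere $\Sigma$ to $\mathbb R^k$ is continuous and odd. By the Borsuk–Ulam theorem, it vanishes at some $v$.

Since $\sum_l\phi_l(v)>0$, the origin is a convex combination of vectors $\xi\bar g_l$ with $\xi\in\{\pm1\}$ and $\|v-\xi y_l\|<r$. By Carathéodory's theorem, at most $k+1$ pairs $(\xi,l)$ suffice. Call these the selected pairs.

*Step 4: a separating query.* Choose $y'\in B_2$ with $\|y'-v\|<r$. Then $\|y'-\xi y_l\|<2r$ for each selected pair. By (4), the event $|\langle z,y'-\xi y_l\rangle|\ge t$ has probability at most $2e\delta$. Moreover,

$$(k+1)(2e+40)\delta\le46De^{-3t^2}e^{-Kt^2}<e^{-Kt^2}.$$

So there is an $x\in A'$ with $|\langle z,y'\rangle|\ge3t$ such that, for every selected pair, $|\langle z,y'-\xi y_l\rangle|<t$ and $(x,y_l)$ is not a mistake. For this $x$, each number

$$\langle x,\xi y_l\rangle=\langle z,y'\rangle-\langle z,y'-\xi y_l\rangle+\xi\langle m,y_l\rangle$$

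has the sign of $\langle z,y'\rangle$ and absolute value greater than $t$. The scores $\langle f(x),\xi g(y_l)\rangle$ are therefore all nonzero and of the same sign.

Only coordinates in $S$ contribute to these scores. Hence a linear functional is strictly positive on all the selected vectors $\xi\bar g_l$, which contradicts Step 3. ■

### A.3 Proof of Theorem 3

For a list $F=(f_1,\dots,f_h)$ of vectors, let $\mathcal P_b(F)$ be the set of sign vectors $(\operatorname{sign}\langle f_i,g\rangle)_{i\le h}$, where $g$ ranges over vectors with at most $b$ nonzeros. We first count these sets.

**Lemma 4** *Fix $h\le N^6$. Let $b\le N$ vary, and let $F$ range over lists of $h$ vectors, in any dimension, with at most $N$ nonzeros each. Then there are at most $\exp(ChN^2\log N)$ distinct sets $\mathcal P_b(F)$.*

**Proof** Unused coordinates are irrelevant, so we may regard $F$ as an $h\times hN$ matrix. In each row, choose $N$ positions that contain its support. There are at most $(hN)^{hN}$ choices. Treat the $hN$ entries in these positions as variables.

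The signs of the minors of order at most $N$ determine $\mathcal P_b(F)$. Indeed, for any set of at most $b$ columns, they identify a basis among those columns and give the signs of its maximal minors. These signs determine all sign vectors in the column span. This is the standard fact that a chirotope determines the covectors of its oriented matroid (Björner et al., 1999, Chapter 3).

There are at most $N(hN)^{2N}$ such minors, each of degree at most $N$. The bound on sign patterns completes the proof. ■

We now prove Theorem 3.

**Proof** Let $\sigma(x,y)=\operatorname{sign}\langle x,y\rangle$ if $|\langle x,y\rangle|>t$, and $\sigma(x,y)=0$ otherwise. A sign vector *fits* another if it agrees with every nonzero entry of the other. Put $h=C_2N^3$ for a large absolute integer $C_2$. Draw the $N^9$ queries $x_i\sim\mu$ and the $N^6$ documents $y_j\sim\nu$ independently.

We define two families of sets.

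- For each set $J$ of document indices and each set $\mathcal P$ counted in Lemma 4 for lists of length $|J|$, let $U(J,\mathcal P)$ consist of the $x\in\{\pm1\}^D$ such that some member of $\mathcal P$ fits $(\sigma(x,y_j))_{j\in J}$. There are $\exp(O(N^8\log N))$ such sets, and they do not depend on the sampled queries.
- For each list $X'=(x_1',\dots,x_h')$ of points of $\{\pm1\}^D$ and each set $\mathcal P$ counted in Lemma 4 for lists of length $h$, let $V(X',\mathcal P)$ consist of the $y\in S^{D-1}$ such that some member of $\mathcal P$ fits $(\sigma(x_i',y))_{i\le h}$. There are $\exp(O(N^5\log N))$ such sets, and they do not depend on the sample.

By Hoeffding's inequality, a fixed set of measure less than $1/4$ contains at least half of $M$ independent points with probability at most $e^{-M/8}$. By a union bound, we can fix a sample with two properties. Every set in the first family that contains at least half of the queries has measure at least $1/4$. The same holds for the second family and the documents.

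Now take a model as in the theorem. Let $J$ index the documents whose images have at most $b$ nonzeros. Delete all coordinates that these images do not use. This leaves at most $N^7$ coordinates and preserves all scores involving $J$. Pad with zeros so that $d=N^7$.

*Extending to new queries.* The set $U=U(J,\mathcal P_a((g_j)_{j\in J}))$ contains at least half of the sampled queries, so $\mu(U)\ge1/4$. By its definition, each $x\in U$ has an image $f(x)\in\mathbb R^d$ with at most $a$ nonzeros that makes no mistake against any document in $J$.

*Choosing test queries.* For $y\in S^{D-1}$ and $g\in\mathbb R^d$ with at most $b$ nonzeros, consider the set of $x\in U$ on which the images $f(x),g$ make a mistake. It is determined by the vectors $\sigma(\cdot,y)$ and $\operatorname{sign}\langle f(\cdot),g\rangle$. By the bound on sign patterns, these take at most $(50\cdot2^{D+1})^D$ and $d^N(50\cdot2^D)^N$ values.

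Thus there are $\exp(O(N^2))$ mistake sets. A list of $h$ independent uniform points of $U$ misses a given set of relative measure above $1/N$ with probability at most $e^{-C_2N^2}$. For large $C_2$, some list $X'$ therefore meets every mistake set of relative measure above $1/N$.

*Extending to new documents.* The set $V=V(X',\mathcal P_b((f(x_i'))_{i\le h}))$ contains $y_j$ for all $j\in J$, so $\nu(V)\ge1/4$. For $y\in V$, choose an image $g(y)$ with at most $b$ nonzeros that makes no mistake on $X'$. We let this choice depend only on $(\sigma(x_i',y))_{i\le h}$, so $g$ is measurable and takes finitely many values.

The mistake set of $(y,g(y))$ misses $X'$. Its relative measure in $U$ is therefore at most $1/N$. ■

### A.4 Proof of Theorem 4

One more lemma handles the very unbalanced models. Throughout, $n^{-c}\le\varepsilon\le c$ for a small $c$, and $n\ge n_0(\eta)$.

**Lemma 5** *There are lists of at most $n/3$ queries and at most $n/3$ documents in the unit ball with the following property. Every $\varepsilon$-consistent model with at most $6n^{1-\eta}$ nonzeros per document on average has $\Omega(\eta\varepsilon^{-2})$ nonzeros per query on average.*

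**Proof** Put $k=\lfloor1/(20\varepsilon^2)\rfloor$, $n_1=\lfloor n/3\rfloor$ and $n_2=\lceil kn^{\eta/2}\rceil\le n/3$. Let $e_0,\dots,e_{n_2}$ be orthonormal. For $1\le j\le n_2$ and each $k$-element set $I\subseteq\{1,\dots,n_2\}$, define

$$y_j=\frac{e_j+e_0}{\sqrt2},\qquad x_I=\frac1{\sqrt{2k}}\Big(\sum_{j\in I}e_j-\frac{e_0}2\Big).$$

Then $\langle x_I,y_j\rangle=\pm1/(4\sqrt k)$, with positive sign exactly when $j\in I$, and $1/(4\sqrt k)>\varepsilon$. The lists of $n_1$ such queries give $\binom{n_2}k^{n_1}\ge n^{\eta kn_1/2}$ distinct sign matrices.

Consider models with at most $v\le n^2$ nonzeros in total. We may assume $d=v$, so there are at most $(nv)^v$ ways to choose $v$ positions containing the nonzeros. Each choice yields at most $(100n^2)^v$ sign matrices. For large $n$, the total is at most $n^{6v}$.

Taking $v=\lfloor\eta kn_1/13\rfloor$ shows that some list of queries requires more than $\eta kn_1/13$ nonzeros. The documents account for at most $6n^{1-\eta}n_2\le\eta kn_1/26$ of them when $n\ge n_0(\eta)$. So the queries have at least $\eta k/26$ nonzeros on average. ■

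We now prove Theorem 4.

**Proof** Put

$$N=\lfloor n^{1/10}\rfloor,\qquad\kappa=\frac1{30C_1},\qquad D=\lceil\kappa\varepsilon^{-2}\log n\rceil,\qquad t=\varepsilon\sqrt D .$$

Take $c\le\min(\kappa/3,\sqrt{c_1})$. For large $n$, we have $D\le n^\kappa\le N$ and $\kappa\log n\le t^2\le2\kappa\log n$. Hence $\log D\le t^2\le c_1D$ and $1/N\le n^{-1/15}\le e^{-C_1t^2}$.

We combine three smaller instances:

1. the sample from Theorem 3, with the queries divided by $\sqrt D$;
2. the instance from Lemma 5;
3. the instance from Lemma 5 with queries and documents exchanged.

Each query or document list has some length $\ell\le n/3$. Repeat it $\lfloor n/(3\ell)\rfloor$ times, so that it fills between $n/6$ and $n/3$ places. Fill the remaining places with zero vectors.

Take a consistent model of sparsity $(s_x,s_y)$, and keep the sparsest image among the copies of each object. This gives a consistent model of sparsity $(6s_x,6s_y)$ on each smaller instance. There are three cases.

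If $12\max(s_x,s_y)\le N$, use the first instance, on which consistency means making no mistake. By Markov's inequality, Theorem 3 applies with $a=12s_x$ and $b=12s_y$. Theorem 2 then gives $12\Psi(s_x,s_y)\ge c_1D$.

If $\min(s_x,s_y)\ge D$, then $\Psi(s_x,s_y)\ge D$ directly.

Otherwise, $\max(s_x,s_y)/\min(s_x,s_y)\ge N/(12D)\ge n^{1/20}$. The second and third instances give $\min(s_x,s_y)=\Omega(\eta\varepsilon^{-2})$. Therefore $\Psi(s_x,s_y)=\Omega(\eta\varepsilon^{-2}\log n)$.

Decreasing $c$ if necessary proves the theorem. ■

### A.5 Proof of Theorem 5

Put $\rho=40\varepsilon$ and $D=\lceil\kappa\rho^{-2}\log n\rceil$, where $\kappa$ is now a new, sufficiently small absolute constant. For small $c$ and large $n$, we have $\rho^{-2}\le D\le n^{1/10}$. Draw all $x_i,y_j$ independently from $\nu$, and let $X,Y\in\mathbb R^{n\times D}$ have them as rows.

Under $\nu$, a unit vector $v$ satisfies $D\,\mathbb E\langle x,v\rangle^2=1$ and $D^2\,\mathbb E\langle x,v\rangle^4\le3$. Apply Hoeffding's inequality on a $1/n$-net of the sphere, which has size $\exp(O(D\log n))$. With probability $1-o(1)$,

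$$\Big\|\frac DnX^\top X-\mathbb I\Big\|\le\frac1{30},\qquad\sup_{\|v\|=1}\frac{D^2}n\sum_i\langle x_i,v\rangle^4\le4, \tag{6}$$

and the same holds for $Y$. We write $\|\cdot\|_*$ for the trace norm.

**Lemma 6** *With probability $1-o(1)$, every $n\times n$ matrix $\Delta$ satisfies*

$$\frac D{n^2}\|X^\top\Delta Y\|_*\le\frac2\rho\max_{i,j}|\Delta_{ij}|+C\rho^2\,\frac{\|\Delta\|_*}n .$$

**Proof** Let $T$ be the dot product of two independent points from $\nu$. Define

$$\psi_0(s)=\operatorname{sign}(s)\max\Big(0,\ \frac\rho2-\Big||s|-\frac{3\rho}2\Big|\Big),\qquad\psi=\frac{\psi_0}{\mathbb E|\psi_0(T)|}.$$

The function $\psi$ is odd and is supported on $\rho\le|s|\le2\rho$. Hence $\gamma=\mathbb E[T\psi(T)]$ lies in $[\rho,2\rho]$. Put $H(s)=\psi(s)-\gamma Ds$.

The density bound used for (5) gives $\mathbb E|\psi_0(T)|=\Omega(\rho e^{-4\rho^2D})$. So for small $\kappa$ and $c$, both $\psi$ and $H$ are bounded by $L=n^{1/50}$ and are $L$-Lipschitz on $[-1,1]$.

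We first bound the integral operator on $L^2(\nu)$ with kernel $H(\langle x,y\rangle)$. By the Funk–Hecke formula and Laplace's integral representation (Müller, 1966), its eigenvalue on spherical harmonics of degree $l$ is $\mathbb E[H(T)P_l(T)]$, where

$$P_l(s)=\mathbb E\big(s+\mathrm i\sqrt{1-s^2}\,\zeta\big)^l$$

and $\zeta$ is one coordinate of a uniform point of $S^{D-2}$.

This eigenvalue vanishes for even $l$ by parity, and for $l=1$ by the choice of $\gamma$. For $l\ge3$, it equals $\mathbb E[\psi(T)P_l(T)]$ by orthogonality. The complex number in the display has squared modulus at most $\min(1,s^2+\zeta^2)$. So for $l\ge3$ and $|s|\le2\rho$,

$$|P_l(s)|\le\mathbb E(s^2+\zeta^2)^{3/2}\le C\rho^3 .$$

Since $\mathbb E|\psi(T)|=1$, the operator has norm at most $C\rho^3$.

Next we pass to the sample. For an orthogonal $D\times D$ matrix $Q$, let $H_Q=(H(\langle x_i,Qy_j\rangle))_{i,j}$. Let $h_i=H(\langle x_i,\cdot\rangle)\in L^2(\nu)$, and let $\Gamma$ be the Gram matrix of the $h_i$.

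Given $X$, each entry of $H_QH_Q^\top/n$ is an average of $n$ independent variables bounded by $L^2$. Its mean is the corresponding entry of $\Gamma$. By Hoeffding's inequality, it deviates by more than $n^{-1/4}/2$ with probability at most $2\exp(-n^{0.42}/8)$.

The orthogonal group has a $1/n$-net in operator norm of size $\exp(O(D^2\log n))$. A union bound and the Lipschitz property give, with probability $1-o(1)$ and for all $Q$ at once,

$$\max_{i,i'}\big|(H_QH_Q^\top/n-\Gamma)_{ii'}\big|\le n^{-1/4},\qquad\frac1{n^2}\sum_{i,j}|\psi(\langle x_i,Qy_j\rangle)|\le2 .$$

The second bound follows by applying the same argument to each row.

The number $\|\Gamma\|/n$ is the norm of the operator $n^{-1}\sum_ih_i\otimes h_i$. The mean of this operator has norm at most $C\rho^6$. Its expected squared Hilbert–Schmidt distance from the mean is at most $L^4/n$. So $\|\Gamma\|/n\le C\rho^6+n^{-1/4}$ with probability $1-o(1)$.

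Consequently $\|H_Q\|^2/n^2\le C\rho^6+2n^{-1/4}$. For $c\le1/24$, this gives $\|H_Q\|\le C\rho^3n$ for all $Q$.

Finally, the identity $\gamma Ds=\psi(s)-H(s)$ yields

$$\frac{\gamma D}{n^2}\sum_{i,j}\Delta_{ij}\langle x_i,Qy_j\rangle\le2\max_{i,j}|\Delta_{ij}|+C\rho^3\frac{\|\Delta\|_*}n .$$

The maximum over $Q$ of the sum on the left is $\|X^\top\Delta Y\|_*$. Dividing by $\gamma\ge\rho$ proves the lemma. ■

We now prove Theorem 5.

**Proof** Fix a sample satisfying (6) and Lemma 6. Let $F,G$ have rows $f_i,g_j$ and columns $F_u,G_u$. The matrix $\Delta=FG^\top-XY^\top$ has entries bounded by $\varepsilon$ and trace norm at most $(\theta+1)n$. For small $c$, Lemma 6 gives

$$\frac D{n^2}\|X^\top\Delta Y\|_*\le\frac1{20}+C\rho^2(\theta+1)\le\frac1{10}.$$

By (6), the matrix $Dn^{-2}X^\top XY^\top Y$ is within $1/10$ of $\mathbb I/D$ in trace norm. Put $a_u=\sqrt D\,X^\top F_u/n$ and $b_u=\sqrt D\,Y^\top G_u/n$. Then

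$$\Lambda=\frac D{n^2}X^\top FG^\top Y=\sum_ua_ub_u^\top\qquad\text{satisfies}\qquad\|\Lambda-\mathbb I/D\|_*\le\frac15. \tag{7}$$

For $w\in\mathbb R^n$, write $|w|_p=(n^{-1}\sum_i|w_i|^p)^{1/p}$. Hölder's inequality and (6) give

$$\|a_u\|\le\sqrt2\,|F_u|_{4/3}\le\sqrt2\,\min\Big(p_u^{1/4}|F_u|_2,\ |F_u|_1^{1/2}|F_u|_2^{1/2}\Big), \tag{8}$$

and the analogous bound holds for $b_u$. By (1) and the Cauchy–Schwarz inequality,

$$\sum_u|F_u|_2|G_u|_2\le\theta,\qquad\sum_u|F_u|_1\le\lambda_x,\qquad\sum_u|G_u|_1\le\lambda_y .$$

For (a), the first bound in (8) shows that the terms of $\Lambda$ with $p_uq_u<(10\theta)^{-4}$ have total trace norm at most $1/5$. By (7), the sum of the other terms is within $2/5$ of $\mathbb I/D$ in trace norm, so its rank is at least $3D/5$. Each term has rank at most one. Hence at least $3D/5$ coordinates have $p_uq_u\ge(10\theta)^{-4}$.

For (b), inequality (7) implies that at least $D/2$ singular values of $\Lambda$ are at least $1/(2D)$. For $0<p\le1$, the sum of the $p$-th powers of the singular values is subadditive (McCarthy, 1967). Taking $p=2/3$, and using the second bound in (8) and Hölder's inequality, we obtain

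$$\frac D2\,(2D)^{-2/3}\le\sum_u\big(\|a_u\|\|b_u\|\big)^{2/3}\le2^{2/3}\sum_u\big(|F_u|_1\,|G_u|_1\,|F_u|_2|G_u|_2\big)^{1/3}\le2^{2/3}(\lambda_x\lambda_y\theta)^{1/3}.$$

Thus $\lambda_x\lambda_y\theta\ge D/128$. ■
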